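# Locating Random Flaws in Shallow Theories: A log log n Law for the Number of Training Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard analysis of theory revision charges about $\log n$ training examples for each flaw in a theory of size $n$. We show that the right charge is $\log\log n$ when the theory has bounded depth and its flaws are few and random.

In our setting the correct theory is an arbitrary selection from a known list of $n$ clauses and antecedents. It may use negation and share intermediate propositions freely. Each of $k$ independent flaws inserts or removes a component drawn from a known distribution. For every distribution of examples, unlabeled examples suffice to harden all but $\mathrm{poly}(k,\log n,1/\epsilon)$ components, in such a way that a repair of error $\epsilon$ is likely to remain available.

For fixed depth at least three, uniformly placed flaws, small $\epsilon$, and $k$ and $1/\epsilon$ at most polylogarithmic in $n$, the optimal number of labeled examples is $\Theta((k/\epsilon)\log\log n)$. Without the depth bound it is $\Theta((k/\epsilon)\log n)$.

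The proof rests on a new property of small constant-depth circuits: on every input, almost all of the bit flips that a circuit detects can be located within a polylogarithmic list. The results concern numbers of examples. We do not give a polynomial-time algorithm.

**Keywords:** flawed domain theories, theory revision, rehardening, sample complexity, constant-depth circuits

## 1. Introduction

The reason for giving a learner a flawed domain theory is to save training examples. Systems that revise such a theory (Koppel, Feldman, & Segre, 1994; Ourston & Mooney, 1994) rely on the hope that the number of examples needed will reflect the number of flaws, and hardly at all the size of the theory.

Existing analyses support this hope up to a logarithm. A theory with $n$ components has about $n^k$ revisions of size $k$, so $O((k/\epsilon)\log n)$ examples suffice for error $\epsilon$ (see Mooney, 1995; Greiner, 1999). Polylogarithmic dependence on $n$ is also the standard of success for revision with queries (Goldsmith, Sloan, Szörényi, & Turán, 2004). For adversarial flaws the logarithm is necessary even for a single disjunction (Littlestone, 1988; Ehrenfeucht, Haussler, Kearns, & Valiant, 1989).

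Argamon-Engelson, Koppel, and Walters (2000) proposed that much can be extracted from a flawed theory before any label is consulted, by attending to the proofs and near proofs of each example. They also introduced *rehardening*, in which most components are declared reliable (hard) and a few are left in doubt (soft). Their experiments used randomly placed flaws and needed very few examples. They left open how the number of examples depends on the size of the theory and on the number and type of its flaws.

We answer this question for a few random flaws in theories of bounded depth. In that setting the flawed theory, together with unlabeled examples, reveals nearly everything about where the harmful flaws are. Labels have to supply only $O(\log\log n)$ bits per flaw, and in the worst case they have to supply that many. We assume neither tree structure nor independence of the observables.

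The main step is a theorem about constant-depth circuits. Its closest relatives are the switching lemma (Håstad, 1986) and the resulting bound on average sensitivity (Boppana, 1997), which concern uniformly random inputs. The top-down arguments of Meir and Wigderson (2019) and Korten (2026) work with dense sets of inputs. Our input is a description of the correct theory. It is arbitrary, and the circuit may be sensitive to every one of its bits.

We borrow three devices: the encoding argument of Razborov (1995), the common decision tree of Håstad (2014), and the exponential weighting of McSherry and Talwar (2007). Everything needed from them is proved here.

Section 2 defines the model, and Section 3 states the upper and lower bounds. Section 4 gives the circuit theorem and the algorithm behind it. The proofs are in the appendices.

## 2. Randomly flawed theories

### 2.1. *Frames and subtheories*

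A *frame* $\Phi$ is an acyclic propositional theory in clause form, with negation as failure and a root proposition. Its *components* are its clauses and its antecedent occurrences, numbered $1,\dots,n$. Its *depth* $d$ is the largest number of clauses in a chain leading down from the root.

A vector $x\in\{0,1\}^n$ specifies the subtheory $\Gamma_x$ that keeps the components $j$ with $x_j=1$. A clause with no antecedents is true, and a non-observable proposition with no clauses is false. We write $\Gamma_x(E)$ for the value of the root on example $E$.

We identify vectors with sets, write $\oplus$ for symmetric difference, and abbreviate $x\oplus\{i\}$ to $x\oplus i$. Logarithms are base 2. We assume that frames have $n\ge4$, and that $0<\epsilon,\delta\le1/2$.

### 2.2. *Random flaws*

The correct theory $\Gamma_x$ and the distribution $\mu$ of examples are arbitrary and unknown. The *error* of a classifier is the probability under $\mu$ that it disagrees with $\Gamma_x$.

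**Definition 1.** Let $w$ be a probability distribution on the components, and let $c\ge1$. Components $i_1,\dots,i_k$ are *$(w,c)$-random flaws* if they are independent of one another and of the examples, and $\Pr[i_a=j]\le c\,w_j$ for all $a$ and $j$. The flawed theory is $\Gamma_y$, where
$$y=x\oplus i_1\oplus\cdots\oplus i_k .$$

The learner knows $\Phi,w,c,k$ and $y$. Subject to the stated bound, the laws of the flaws may depend on $x$ and $\mu$. We call the flaws *uniform* when $w$ is uniform and $c=1$.

For instance, a frame that lists every admissible literal in every clause models randomly added antecedents. A frame that lists every short clause respecting a fixed layering models randomly added clauses. Such frames are polynomially larger than the theory, which is harmless under a double logarithm.

Deleting a uniformly chosen component of the correct theory is covered with $c=n/|x|$. For flaws of this kind our bounds are useful only if the frame is not much larger than the theory.

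## 3. Rehardening without labels

Our first result says that almost the whole theory can be hardened before any label is seen.

**Theorem 1.** *Let $\Phi$ have $n$ components and depth $d$. There is a rule that takes $y$ and $\lceil (k+\ln(2/\delta))/\epsilon\rceil$ unlabeled examples and returns a set $\mathsf{Soft}$ of at most*
$$\left(\frac{ck\log n}{\epsilon\delta}\right)^{O(d^2)}$$
*components, with the following property. For every $x$ and $\mu$, if the $k$ flaws are $(w,c)$-random, then with probability at least $1-\delta$ some $C\subseteq\mathsf{Soft}$ with $|C|\le k$ gives a theory $\Gamma_{y\oplus C}$ of error at most $\epsilon$.*

The soft set need not contain every flaw. The flaws that it misses do little harm once others have been undone. Labels are then needed only to choose a repair within the soft set.

**Theorem 2.** *In the setting of Theorem 1,*
$$O\!\left(\frac{d^2k}{\epsilon}\,\log\frac{ck\log n}{\epsilon\delta}\right)$$
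*labeled examples suffice to find, with probability at least $1-\delta$, a theory of error at most $\epsilon$ that differs from $\Gamma_y$ in at most $k$ components.*

The double logarithm cannot be removed, and its coefficient must grow with the depth.

**Theorem 3.** *There is a constant $\beta>0$ such that the following holds for all large $n$ and all $d\ge3$, $1\le k\le\sqrt n$ and $\epsilon\le1/200$. There are a frame with at most $n$ components and depth at most $d$, and a distribution $\mu$, for which, under $k$ uniform flaws, every learner using at most*
$$\beta\,\frac k\epsilon\,\min\{d\log\log n,\ \log n\}$$
*labeled examples has expected error greater than $\epsilon$ for some $x$. The learner may know $\mu$ and may output any classifier.*

Taking $\delta=\epsilon$ in Theorem 2 gives expected error at most $2\epsilon$. Together with the counting bound from the introduction, we obtain Table 1.

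*Table 1.* Worst-case number of labeled examples for expected error $\epsilon\le1/200$, when $k$ and $1/\epsilon$ are at most polylogarithmic in $n$.

| Flaws | Depth | Examples |
|---|---|---|
| Adversarial | any | $\Theta((k/\epsilon)\log n)$, known |
| Uniform | unrestricted | $\Theta((k/\epsilon)\log n)$ |
| Uniform | fixed $d\ge3$ | $\Theta((k/\epsilon)\log\log n)$ |

## 4. Locating flaws

### 4.1. *Detection implies location*

A *circuit* has AND and OR gates of unbounded fan-in. Negations count toward neither its size nor its depth.

For a fixed example $E$, the map $x\mapsto\Gamma_x(E)$ has a circuit of depth at most $3d$ with at most $2n$ gates. Antecedent $j$ becomes the OR of $\neg x_j$ and its literal. Clause $j$ becomes the AND of $x_j$ and its antecedents. A proposition becomes the OR of its clauses. A flaw is then a flipped input bit.

For circuits with at most $S$ gates and at most $n$ variables, put $\ell=\lceil\log(4Sn)\rceil$.

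**Theorem 4.** *Let $f:\{0,1\}^n\to\{0,1\}$ have a circuit of depth $d\ge1$ with at most $S$ gates. For every distribution $w$ on the variables and every $\delta$, there are lists $\Lambda(y)$ of at most $\ell^{O(d^2)}\delta^{-O(d)}$ variables such that, for every $x$,*
$$\Pr_{i\sim w}\big[f(x\oplus i)\ne f(x)\ \text{ and }\ i\notin\Lambda(x\oplus i)\big]\le\delta .$$

The parity function detects every flip and gives no indication of where it occurred. Theorem 4 thus contains the fact that parity has no small constant-depth circuits. It extends that fact to every code that detects a single error but cannot be list-decoded from a random one with short lists.

### 4.2. *Near proofs and safe sets*

Let $\mathcal G$ be a family of at most $S$ DNF formulas. Each is an ordered list of terms, with at most $W\ge1$ literals per term. For a term $\tau$, let $\mathrm{fal}(\tau,u)$ be the set of variables whose literals in $\tau$ are false at $u$.

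**Definition 2.** A term of $g\in\mathcal G$ is *early* at $u$ if it and all the terms before it are false at $u$. The sets $\mathrm{fal}(\tau,u)$ of the early terms are the *gaps* of $g$ at $u$. A set $V$ of variables is *safe at $x$* if there are no $g\in\mathcal G$ and $Y\subseteq V$ for which $V$ contains $\ell$ pairwise disjoint gaps of $g$ at $x\oplus Y$.

A gap is what a near proof lacks. Gaps are nonempty, and subsets of safe sets are safe.

Suppose now that we flip a random set $D$ of variables, which we call *decoys*. The next lemma says that the resulting point alone determines a short list, outside which the decoys are nearly safe.

**Lemma 1 (Screening).** *Let $T\ge1$ and $0<\gamma\le1$. Let $D$ contain each variable $j$ independently with probability $\min\{Tw_j,1/2\}$. There are a number $K=(W\ell/\gamma)^{O(1)}$, depending only on $W,\ell,\gamma$, and a randomized map $\Psi$ from points to sets of variables, such that:*

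1. *every value of $\Psi$ has at most $KT$ elements and contains each $j$ with $Tw_j>1/2$;*
2. *for every $x$, the expected number of elements that must be deleted from $D\setminus\Psi(x\oplus D)$ to make it safe at $x$ is at most $\gamma T$.*

### 4.3. *The location algorithm*

The *subcube* $(y,U)$ consists of the points that agree with $y$ outside $U$. The *canonical tree* of $g$ on this subcube passes through the terms in order. It skips any term already known to be false. Otherwise it *examines* the term by querying all its unknown variables, and it stops if the term is true.

If $\ell$ examined terms turn out false along some path, we call the set of variables queried up to that moment an *obstruction*. An obstruction has at most $\ell W$ elements. If there is none, the tree has depth at most $\ell W$.

The algorithm works on a circuit $f$ of depth $d$ whose inputs are decision trees of depth at most $W$. Initially $W=1$. Each bottom gate, or its negation, is a DNF of width $W$, and these DNFs form $\mathcal G$.

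Put $\gamma=\delta/(4\ell^2W)$ and $p=\gamma/(2K)$. For $0\le s<\ell$, let $\Psi_s$ be the map of Lemma 1 with $T=2^s$. Let $\Psi_\ell$ return all the variables. Then $|\Psi_s|\le K2^s$ for every $s\le\ell$.

> **Locate**$(f,w,\delta,y)$:
>
> 1. If $d=0$, return a random variable on the path of $y$ in the tree $f$.
> 2. Draw independent uniform $\xi_j\in[0,1]$. For $0\le s\le\ell$, put $D_s=\{j:\xi_j<\min(2^sw_j,1/2)\}$ and $L_s=\Psi_s(y\oplus D_s)$.
> 3. Choose $s$ uniformly from $\{-1,0,\dots,\ell-1\}$. If $s=-1$, return a random element of $L_0$.
> 4. Form $H$ by keeping each element of $L_{s+1}$ independently with probability $p$. Put $U=(D_s\setminus L_s)\cup H$.
> 5. While some $g\in\mathcal G$ has an obstruction on $(y,U)$, remove the first such obstruction from $U$. Call the final set $U^*$.
> 6. Restrict $f$ to $(y,U^*)$ and replace its bottom gates by their canonical trees. Recurse with uniform weights on $U^*$ and parameter $\delta/(4\ell)$.

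If a set from which it must choose is empty, the algorithm returns nothing.

### 4.4. *Justification: Hiding the flaw among decoys*

The idea of the analysis is as follows. Once decoys have been added, the real flaw looks like one of them. If it is not listed at the lowest level, there is a level $s$ at which it is unlisted, although it is listed at level $s+1$.

Because it is listed at level $s+1$, the flaw enters $U$ with probability $p$. Because it is unlisted at level $s$, it is a typical member of a nearly safe set, so it usually survives Step 5. Each layer of the circuit therefore costs only a polylogarithmic factor in the probability of success. Appendix B makes this precise.

Several flaws can mask one another, so Theorem 4 cannot simply be applied $k$ times. Appendix C overcomes this and proves the following.

**Theorem 5.** *Suppose that each output of $F:\{0,1\}^n\to\{0,1\}^m$ has a circuit of depth $d\ge1$ with at most $S$ gates. Given $w,c,k,\delta$, there are sets $\mathsf{Soft}(y)$ of size $(ckm\ell/\delta)^{O(d^2)}$ with the following property. For every $x$, if $y$ arises from $x$ by $k$ $(w,c)$-random flaws, then with probability at least $1-\delta$ the value $F(x)$ is restored by undoing some of the flaws that lie in $\mathsf{Soft}(y)$.*

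## 5. Conclusions

A shallow theory with a few random flaws nearly locates its own harmful flaws. In the range of Table 1, labels must supply $\Theta(\log\log n)$ bits per flaw in the worst case. If either randomness or bounded depth is given up, they must supply $\Theta(\log n)$.

Three questions remain open. The map $\Psi$ averages over exponentially many strategies, and we do not know whether it can be made efficient. The dependence on depth lies between $d$ and $d^2$. Finally, we do not know whether the factor $\log k$ in Theorem 2 is needed at bounded depth when $k$ is large.

## Appendix A: Proof of the screening lemma

We first describe a search that knows $x$ and removes flips until the remaining decoys are safe. We then show that few bits are needed to imitate this search by queries. Finally we dispense with the queries.

### A.1. *Parameters*

Put
$$\alpha=\frac{\gamma}{40},\qquad \kappa=\Big\lceil\frac{\ell^3}{\alpha}\Big\rceil,\qquad \nu=\frac{\alpha}{16W\ell},\qquad \eta=\frac{\alpha^2}{8\kappa W^2},$$
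$$\rho=\frac{\alpha^2\nu}{20},\qquad J=\Big\lceil\frac1\alpha\Big\rceil,\qquad M=\frac T\eta,\qquad q=\frac{2M}{\nu}.$$
These satisfy $\eta\le\alpha^3/\ell$ and $\eta\log(1/\rho)\le\alpha$.

Call $j$ *heavy* if $Mw_j>\nu$, and *light* otherwise. There are at most $M/\nu$ heavy variables, and they include every $j$ with $Tw_j>1/2$.

Independently of $D$, let $R$ contain each light $j$ independently with probability $Mw_j$. Fix $x$, and put
$$N=D\oplus R,\qquad z=x\oplus N .$$
Variables belong to $N$ independently, each light one with probability at most $2\nu$. Since $\mathbb E|N|\le2M$, Chebyshev's inequality gives $\Pr[|N|>4M]\le1/(2M)\le\alpha^2$. For light $j$ we also have
$$\Pr[j\in D\setminus R]\le\eta\,\Pr[j\in R\setminus D].\tag{1}$$

### A.2. *A search that knows x*

A *name* is a pair $(g,C)$, where $g\in\mathcal G$ and $C$ is a set of fewer than $\ell$ variables. There are fewer than $2^{\ell^2}$ names.

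Start with $V$ equal to the light part of $N$. While there is a name $(g,C)$ such that $V$ contains $\kappa W$ disjoint gaps of $g$ at $x\oplus C$, take the first such name and perform the following step $\kappa$ times:

> Select the first term $\tau$ of $g$ with $\mathrm{fal}(\tau,x\oplus C)\subseteq V$, and remove all the variables of $\tau$ from $V$.

A step destroys at most $W$ of the disjoint gaps, so one of them remains before each of the $\kappa$ steps. Hence each selected term is early, and each step removes at least one element. There are thus at most $|N|$ steps.

An element removed from $V$ is a *hint* if it is not in the gap of the term that removed it. Let $A$ be the set of hints, $V^*$ the final value of $V$, and $P=N\setminus V^*$. All three depend only on $N$.

We claim that there are few hints. Run the steps on $N'=N\setminus A$, using the same sequence of names. By induction the working set is always $V\setminus A$ and the same terms are selected. Indeed, a selected gap contains no hints, and a term that was unavailable remains unavailable.

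Thus, when $|N|\le4M$, the set $N'$ and the sequence of names determine at most $4WM$ variables among which $A$ lies. There are at most $2^{4M\ell^2/\kappa}\le2^{4\alpha M/\ell}$ such sequences. The probability of the outcome $N'\cup A$ is at most $(4\nu)^{|A|}$ times that of the outcome $N'$. Summing over $N'$, the sequence and $A$ gives
$$\mathbb E\big[2^{|A|}\,\mathbf 1_{|N|\le4M}\big]\le2^{4\alpha M/\ell}(1+8\nu)^{4WM}\le2^{7\alpha M/\ell}.$$

Call $N$ *good* if $|N|\le4M$ and $|A|\le8\alpha M/\ell$. Since $2^{-\alpha M/\ell}\le\ell/(\alpha M)\le\alpha^2$, Markov's inequality gives
$$\Pr[N\text{ is not good}]\le2\alpha^2.\tag{2}$$

### A.3. *The remaining decoys are safe*

Condition on $N$. For each name $(g,C)$, take a maximal disjoint family of gaps of $g$ at $x\oplus C$ contained in $V^*$. Let $B(g,C)$ be its union, together with the variables of the first term true at $x\oplus C$, if there is one. The stopping rule gives $|B(g,C)|\le2\kappa W^2$.

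Suppose that $D\cap V^*$ is unsafe, as witnessed by $g$ and $Y$. Starting from $C=\emptyset$, repeatedly add to $C$ an element of $B(g,C)\cap(Y\setminus C)$. Stop when $|C|=\ell$ or there is no such element.

If we stop with $|C|<\ell$, then $x\oplus Y$ and $x\oplus C$ agree on $B(g,C)$. The first term true at $x\oplus C$, if any, is then true at $x\oplus Y$. So every term early at $x\oplus Y$ is early at $x\oplus C$.

Consider one of the $\ell$ witnessing terms. Its gap at $x\oplus C$ is contained in the union of $Y$ and its gap at $x\oplus Y$. This gap therefore lies in $V^*$, and by maximality it meets $B(g,C)$. Since the two points agree on $B(g,C)$, the gap at $x\oplus Y$ also meets $B(g,C)$. The witnessing gaps are disjoint, so $B(g,C)$ contains $\ell$ elements of $D\cap V^*$. At least $\ell-|C|$ of these lie outside $C$.

In either case we obtain a sequence of $\ell$ distinct elements of $D\cap V^*$. Given $g$ and the final size of $C$, each element has at most $2\kappa W^2$ possible values once its predecessors are known. By (1), the elements of $V^*$ belong to $D$ independently, each with conditional probability at most $\eta$. Therefore
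$$\Pr[D\cap V^*\text{ is unsafe}]\le S(\ell+1)(2\kappa W^2\eta)^\ell\le(8\kappa W^2\eta)^\ell\le\alpha^2.\tag{3}$$

### A.4. *Imitating the search by queries*

A *strategy* consists of a sequence of at most $4M/\kappa$ names and a set of at most $8\alpha M/\ell$ variables. There are at most $2^{12\alpha M}$ strategies, and the collection of them does not depend on $x$.

A strategy is run on a point $z$, with an oracle for membership in some set. It first queries the heavy variables and the variables in its own set. Its *current point* $z'$ is $z$ with every variable answered "yes" so far flipped. For each of its names $(g,C)$ it then does the following $\kappa$ times: query all the variables of the first term of $g$ that is true at $z'\oplus C$, if there is one. Whatever the oracle, it queries at most $M/\nu+8\alpha M+4WM\le q$ variables.

Suppose that $N$ is good. Take the strategy formed from the names and hints of the search, and run it with the oracle $N$. We claim that it selects the same terms as the search.

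Inductively, its current point is $z'=x\oplus(V\setminus A)$. The term selected by the search is true at $z'\oplus C$, since its gap lies in $V\setminus A$ and its other variables in $V$ are hints. Conversely, every term true at $z'\oplus C$ has $\mathrm{fal}(\tau,x\oplus C)\subseteq V$, so no earlier term is true. This proves the claim. Consequently, **if $N$ is good, some strategy with oracle $N$ queries all of $P$.**

### A.5. *The screen*

For a point $z$, a set $Y$ and $0\le b\le J$, define an *experiment of order $b$*. Choose $b$ strategies independently and uniformly. Choose independent sets $X_1,X_1',\dots,X_b,X_b'$, each containing every variable independently with probability $\rho$. Run the $t$-th strategy on $z$ with the oracle
$$(Y\cup X_t\cup X_{t+1}\cup\cdots\cup X_b)\oplus X_t' .$$
Let $Q_b$ be the set of all variables queried. Define
$$Z_b=\mathbb E\,2^{|Q_b\cap Y|},\qquad \pi_j(z,Y)=\frac1J\sum_{b=0}^{J-1}\frac{\mathbb E\big[\mathbf 1_{j\in Q_b}\,2^{|Q_b\cap Y|}\big]}{Z_b}.$$

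On input $u$, the map $\Psi$ draws $R$ and returns the heavy variables together with
$$\{j:\pi_j(u\oplus R,R)\ge\rho/4\}.$$
Since $\sum_j\pi_j\le Jq$, it returns at most $M/\nu+4Jq/\rho$ variables. This proves part 1 of the lemma. Part 2 needs two estimates.

*Stability.* For $j\notin Y$,
$$\pi_j(z,Y)\ge\frac\rho2\,\pi_j(z,Y\cup\{j\}).\tag{4}$$
To see this, fix $b\ge1$. Outcomes in which $j$ is never queried contribute the same amount $e$ to $Z_b$ for both sets. Let the other outcomes contribute $v$ for $Y$ and $v'$ for $Y\cup\{j\}$. Conditional on $j\in X_b$, the oracles for $Y$ have the same joint law as the oracles for $Y\cup\{j\}$. Hence $v\ge\rho v'/2$, and so $v/(e+v)\ge(\rho/2)\,v'/(e+v')$. Averaging over $b$ gives (4).

*Coverage.* Fix $D$ and $R$ with $N$ good, and take $Y=R$. Let $Q^*\supseteq P$ be the set queried by the strategy of Section A.4. Extend an experiment of order $b<J$ to one of order $b+1$, and consider the event that

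- the new strategy is the one from Section A.4,
- $X_{b+1}$ misses $Q_b\cup Q^*$, and
- $X'_{b+1}\cap Q^*=D\cap Q^*$.

On this event the old runs are unchanged, and the new oracle agrees with $N$ on $Q^*$. Thus $Q_{b+1}=Q_b\cup Q^*$. Given the old experiment, the event has probability at least $2^{-h}$, where
$$h=12\alpha M+2\rho(J+1)q+|D|\log(1/\rho).$$
It follows that
$$Z_{b+1}\ge2^{-h}\,\mathbb E\big[2^{|Q_b\cap R|}\,2^{|(P\cap R)\setminus Q_b|}\big].$$
Divide by $Z_b$, take logarithms, apply Jensen's inequality, and average over $b<J$. Since $Z_0=1$ and $Z_J\le2^{|R|}$, we obtain
$$\sum_{j\in P\cap R}\big(1-\pi_j(z,R)\big)\le\alpha|R|+h .$$
The right side has expectation at most $15\alpha M$. Hence
$$\sum_j\Pr\big[N\text{ good},\ j\in P\cap R,\ \pi_j(z,R)<\tfrac12\big]\le30\alpha M.\tag{5}$$

*Completing the proof.* Consider an outcome in which $N$ is good and some $j\in P\cap D$ is missing from $\Psi(x\oplus D)$. Then $j$ is light, $j\notin R$, and $\pi_j(z,R)<\rho/4$.

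Move $j$ from $D$ to $R$. This changes none of $N$, $z$ and $P$. By (4), the new outcome belongs to the event for $j$ in (5). By (1), the old outcome has at most $\eta$ times the probability of the new one. So the expected number of such $j$ is at most $30\alpha\eta M=30\alpha T$.

Delete these variables, and those of $D\cap R$, from $D\setminus\Psi(x\oplus D)$. When $N$ is good, what remains lies in $D\cap V^*$. If the event in (2) or (3) occurs, delete everything instead. We have $\mathbb E|D\cap R|\le\nu T$ and $\mathbb E|D|^2\le2T^2$. By the Cauchy–Schwarz inequality, the expected number of deletions is at most
$$30\alpha T+\nu T+\sqrt{3\alpha^2\cdot2T^2}\le\gamma T.\qquad\square$$

## Appendix B: Locate and single flaws

We first note that **an obstruction is unsafe at every point $x$ of its subcube**. Overwrite $x$ with the answers on the path that defines the obstruction. At the resulting point all $\ell$ examined terms are early. The gap of each consists of variables first queried at that term. These gaps are therefore disjoint subsets of the obstruction.

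**Lemma 2.** *Let $\lambda(y,i)$ be the probability that Locate returns $i$ on input $y$. For every $x$ and every set $I$ of variables $i$ with $f(x\oplus i)\ne f(x)$,*
$$\sum_{i\in I}w_i\,\lambda(x\oplus i,i)\ge\frac{w(I)-\delta}{L(d,W,\delta)},$$
*where $L(0,W,\delta)=W$ and*
$$L(d,W,\delta)=\frac{2(\ell+1)}{p}\,L\!\left(d-1,\ \ell W,\ \frac{\delta}{4\ell}\right).$$

**Proof:** If $d=0$, each $i\in I$ lies on the path of $x\oplus i$, which proves the claim.

Let $d\ge1$. Write $\delta'=\delta/(4\ell)$ and $L'=L(d-1,\ell W,\delta')$. Let $\lambda_s$ denote $\lambda$ conditional on the choice of $s$.

Let $\mathcal A_s(i)$ be the event that $i\in\Psi_s(x\oplus(D_s\cup\{i\}))$. Put
$$a_{-1}(i)=\Pr[\mathcal A_0(i)],\qquad a_s(i)=\Pr[\mathcal A_{s+1}(i)\setminus\mathcal A_s(i)]\quad(0\le s<\ell).$$
Since $\mathcal A_\ell(i)$ always holds, $\sum_sa_s(i)\ge1$.

With probability $1/2$ we have $\xi_i\ge1/2$. In that case $(x\oplus i)\oplus D_s=x\oplus(D_s\cup\{i\})$ for all $s$. In particular,
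$$\lambda_{-1}(x\oplus i,i)\ge\frac{a_{-1}(i)}{2K}\ge\frac{p}{2L'}\,a_{-1}(i).\tag{6}$$

Now fix $s\ge0$. Consider a *reference run* of the algorithm on input $x$, with this value of $s$. In that run put
$$I^*=I\cap(D_s\setminus L_s)\cap L_{s+1}\cap U^*,$$
and let $\lambda^*$ describe the recursive call on its final subcube.

We have $\mathbb E|H|\le\gamma2^s$, and so $\mathbb E|U|\le2^{s+1}$. By Lemma 1, $U$ can be made safe at $x$ by deleting at most $2\gamma2^s$ elements in expectation. The obstructions removed in Step 5 are disjoint and unsafe, so each contains a different one of these elements. Thus $\mathbb E|U\setminus U^*|\le2\gamma\ell W2^s$.

A variable with $2^sw_i>1/2$ is always in $L_s$ and has $a_s(i)=0$. Every other variable lies in $D_s$ with probability $2^sw_i$. Hence
$$2^{-s}\,\mathbb E\big[|I^*|-\delta'|U^*|\big]\ \ge\ \sum_{i\in I}w_ia_s(i)-2\gamma\ell W-2\delta'\ =\ \sum_{i\in I}w_ia_s(i)-\frac\delta\ell.\tag{7}$$

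Couple the reference run conditioned on $i\in D_s$ with the run on $x\oplus i$ conditioned on $\xi_i\ge1/2$, using the same remaining coins. The two runs have the same $L_s$ and $L_{s+1}$.

Suppose that $i\in I^*$ in the reference run. Neither this event nor the resulting subcube depends on the coin that decides whether $i$ enters $H$. With probability $p$ that coin succeeds, and then both runs have the same set $U$. Since $i\in U$, they have the same subcube. Since $i\in U^*$, they remove the same obstructions and recurse on the same subcube. Therefore
$$\lambda_s(x\oplus i,i)\ge\frac p2\,\mathbb E\big[\mathbf 1_{i\in I^*}\,\lambda^*(x\oplus i,i)\ \big|\ i\in D_s\big].$$

Multiply by $w_i$ and sum over $I$. The induction hypothesis, with uniform weights on $U^*$, and (7) give
$$\sum_{i\in I}w_i\lambda_s(x\oplus i,i)\ \ge\ \frac p2\,2^{-s}\,\mathbb E\sum_{i\in I^*}\lambda^*(x\oplus i,i)\ \ge\ \frac{p}{2L'}\Big(\sum_{i\in I}w_ia_s(i)-\frac\delta\ell\Big).$$
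Averaging these inequalities and (6) over the $\ell+1$ values of $s$ proves the lemma. □

**Proof of Theorem 4:** Run Locate with parameter $\delta/2$, and let $L=L(d,1,\delta/2)$. Throughout the recursion $W\le\ell^d$, and the error parameter is at least $\delta/(2(4\ell)^d)$. So $L=\ell^{O(d^2)}\delta^{-O(d)}$.

Put $\Lambda(y)=\{i:\lambda(y,i)\ge1/(2L)\}$, which has at most $2L$ elements. Let $I$ be the set of variables that change $f(x)$ and are not in $\Lambda(x\oplus i)$. Lemma 2 gives $w(I)/(2L)\ge(w(I)-\delta/2)/L$. Hence $w(I)\le\delta$. □

## Appendix C: Several flaws

We first show that a flip can still be located when other, unknown flips are present.

**Lemma 3.** *Let $F$ be as in Theorem 5, and let $t\ge1$ be an integer. There are randomized lists $\Lambda$ of size $(tm\ell/\delta)^{O(d^2)}$ such that, for every $z$ and every set $C$ with $|C|\le t$,*
$$\Pr_{i\sim w,\ \Lambda}\big[F(z\oplus C\oplus i)\ne F(z\oplus C)\ \text{ and }\ i\notin\Lambda(z\oplus i)\big]\le\delta .$$

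**Proof:** Let $b=\lceil4/\delta\rceil$. Consider collections $\mathcal C$ of at most $b+1$ sets, each of size at most $t$. There are at most $2^{\ell t(b+1)}$ of them. Define
$$I(z,\mathcal C)=\{i:F(z\oplus C\oplus i)\ne F(z\oplus C)\text{ for some }C\in\mathcal C\}.$$

Draw $h$ independent samples from $w$, with empirical distribution $\hat w$. Let $\mathcal C(z)$ be the first collection that maximizes
$$\hat w(I(z,\mathcal C))-|\mathcal C|/b .$$
Comparison with the empty collection gives $|\mathcal C(z)|\le b$. Comparison with $\mathcal C(z)\cup\{C\}$ then shows that the set $I(z,\{C\})\setminus I(z,\mathcal C(z))$ has $\hat w$-measure at most $1/b$.

Fix $z$ and $C$. For a suitable $h=O(\ell tb^3)$, Hoeffding's inequality and a union bound over collections show that this set has $w$-measure at most $2/b\le\delta/2$, except with probability $\delta/4$.

Let $G(z)$ encode $\mathcal C(z)$ together with the values $F(z\oplus C')$ for $C'\in\mathcal C(z)$. It has $m'=O(b(\ell t+m))$ bits. If $i\in I(z,\mathcal C(z))$, then $G(z\oplus i)\ne G(z)$, because either the collection changes or one of the recorded values does.

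For a fixed sample, each bit of $G$ is an OR over $\mathcal C$ of an AND over $\mathcal C'$ of the following condition: $\mathcal C$ equals or is preferred to $\mathcal C'$, and $\mathcal C$ gives this bit the value 1. The condition depends on at most $2(b+1)(h+1)m$ output bits of $F$, taken at fixed translates of $z$. Write it as a CNF in those bits. We obtain a circuit of depth $d+3$, the logarithm of whose size is $(tm\ell/\delta)^{O(1)}$.

Apply Theorem 4 to each bit of $G$ with error $\delta/(4m')$, and let $\Lambda$ be the union of the lists. The three sources of error total at most $\delta$. □

**Lemma 4.** *Let $n_j$ be independent Poisson variables with means $Tw_j$, and let $\Xi=\{j:n_j\text{ is odd}\}$. If $\psi$ takes values in $[0,1]$ and $\varphi(u)=\mathbb E\,\psi(u\oplus\Xi)$, then for every $u$,*
$$\mathbb E_{i\sim w}\,|\varphi(u\oplus i)-\varphi(u)|\le T^{-1/2}.$$

**Proof:** The Poisson law gives $\mathbb E[n_i\psi(u\oplus\Xi)]=Tw_i\varphi(u\oplus i)$. So, for suitable signs $\sigma_i$, the left side equals
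$$\frac1T\,\mathbb E\Big[\psi(u\oplus\Xi)\sum_i\sigma_i(n_i-Tw_i)\Big].$$
The inner sum has mean zero and variance $T$. Apply the Cauchy–Schwarz inequality. □

**Proof of Theorem 5:** Put $T=(16ck^2/\delta)^2$, $\delta_1=\delta/(32ck)$ and $t=\lceil T/\delta_1\rceil$. Take $\Lambda$ from Lemma 3 with parameters $t$ and $\delta_1$. Define
$$\varphi_j(u)=\Pr[j\in\Lambda(u\oplus\Xi)],\qquad \mathsf{Soft}(y)=\{j:\varphi_j(y)\ge1/4\}.$$
This set has at most $4\max|\Lambda|$ elements, as required.

Suppose that we apply to a fixed point at most $k$ independent moves. Each move flips at most one variable, and flips $i$ with probability at most $cw_i$. By Lemma 4 and Markov's inequality, for each fixed $j$,
$$\Pr[\varphi_j\text{ changes by more than }1/4]\le\frac{4ck}{\sqrt T}=\frac{\delta}{4k}.\tag{8}$$

Call $j$ *exposed* if $\varphi_j(x\oplus j)\ge1/2$. This depends only on $x$ and $j$. Conditioning on $i_a$ and applying (8) shows that $i_a$ is exposed but outside $\mathsf{Soft}(y)$ with probability at most $\delta/(4k)$.

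It remains to show that the unexposed flaws are jointly harmless. Let $x_a$ be $x$ with the unexposed flaws among $i_1,\dots,i_{a-1}$ applied. This point is independent of $i_a$. Suppose that $i_a$ is unexposed and $F(x_a\oplus i_a)\ne F(x_a)$. There are two cases.

*Case 1:* $\varphi_{i_a}(x_a\oplus i_a)>3/4$. Since $\varphi_{i_a}(x\oplus i_a)<1/2$, conditioning on $i_a$ and applying (8) bounds the probability of this case by $\delta/(4k)$.

*Case 2:* $\varphi_{i_a}(x_a\oplus i_a)\le3/4$. Condition on $x_a$, and apply Lemma 3 with $z=x_a\oplus\Xi$ and $C=\Xi$. This gives
$$\mathbb E_{i\sim w}\Big[\mathbf 1_{F(x_a\oplus i)\ne F(x_a)}\big(1-\varphi_i(x_a\oplus i)\big)\Big]\le\delta_1+\Pr[|\Xi|>t]\le2\delta_1 .$$
So this case has probability at most $8c\delta_1=\delta/(4k)$.

Now sum over $a$. With probability at least $1-\delta$, every exposed flaw is soft and $F(x_{k+1})=F(x)$. The point $x_{k+1}$ is exactly $y$ with the exposed flaws undone. □

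**Proof of Theorem 1:** Let $E_1,\dots,E_m$ be the unlabeled examples. Apply Theorem 5, with error $\delta/2$, to
$$F(u)=(\Gamma_u(E_1),\dots,\Gamma_u(E_m)).$$
No labels are needed to define $F$. With probability at least $1-\delta/2$, undoing some soft flaws gives a theory that agrees with $\Gamma_x$ on all $m$ examples.

At most $2^k$ theories can be obtained by undoing flaws, and they are independent of the examples. The probability that one of them has error above $\epsilon$ and yet agrees on all the examples is at most $2^ke^{-\epsilon m}\le\delta/2$. □

**Proof of Theorem 2:** Apply Theorem 1 with $\epsilon/4$ and $\delta/2$, ignoring the labels. This leaves at most $h=(|\mathsf{Soft}|+1)^k$ candidate theories. Return one with the fewest mistakes on $m'=\lceil(12/\epsilon)\ln(2h/\delta)\rceil$ fresh examples.

By the Chernoff bounds, a candidate of error at most $\epsilon/4$ has observed error at most $\epsilon/2$, and a candidate of error above $\epsilon$ has observed error above $\epsilon/2$. Each assertion fails with probability at most $e^{-\epsilon m'/12}$. A union bound completes the proof. □

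## Appendix D: The lower bound

**Proof of Theorem 3:** Put
$$h=2\Big\lfloor\frac{\log n}{16}\Big\rfloor,\qquad r=\min\Big\{d-2,\ \Big\lfloor\frac{\log n}{4\log h}\Big\rfloor\Big\},\qquad b=h^r .$$
Then $b$ is even, $b\le n^{1/4}$, and $\log(b/2)=\Omega(\min\{d\log\log n,\log n\})$.

*The frame.* The observables are $\mathit{block}_a$ for $a\le k$, and $v_j$ for $j\le b$. For each pair $(a,j)$, include $\lfloor n/(2kb)\rfloor$ numbered copies of the fact $\mathit{key}_{a,j}\leftarrow$, and the clause
$$u_j\leftarrow\mathit{block}_a,\ v_j,\ \mathit{key}_{a,j}.$$
The root computes the parity of $u_1,\dots,u_b$ by a tree of height $r$ and fan-in $h$. Each node of this tree is defined by $2^{h-1}$ clauses.

The depth is $r+2\le d$. There are between $n/4$ and $n/2$ facts, and $o(n)$ other components. So for large $n$ the facts make up at least half of the frame.

*The correct theory and the examples.* Choose the correct theory at random as follows. Keep every component other than the facts. Independently in each block $a$, choose $b/2$ keys uniformly, and keep one uniformly chosen fact for each of them.

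With probability $1-200\epsilon$ an example selects no block. Otherwise it selects one block uniformly. The bits $v_j$ are uniform and independent.

*Ambiguous blocks.* Call a block *ambiguous* if exactly one flaw falls among its facts, and that flaw belongs to a key that had no fact. A flaw falls among the facts of a given block with probability $\theta\in[1/(2k),1/k]$. The block is therefore ambiguous with probability
$$\tfrac12\,k\theta(1-\theta)^{k-1}\ge\frac1{4e}>\frac1{11}.$$

Fix a block and condition on its being ambiguous. Reveal this to the learner, together with all the other flaws. By symmetry, the remaining flaw is uniform among the $b/2+1$ facts of the block that are present in $y$. If it belongs to key $j^*$, then the label of an example selecting this block conveys exactly the bit $v_{j^*}$. Other labels convey nothing about $j^*$.

Suppose that there are at most $(k/(400\epsilon))\log(b/2)$ training examples. With probability at least $1/2$, at most $\log(b/2)$ of them select this block. In that case each of the $b/2$ rivals of $j^*$ is consistent with the labels with probability at least $2/b$, independently of the others. So some rival is consistent with probability at least $1/2$.

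The posterior distribution is uniform over the consistent candidates, and any two of them disagree on half of the block's examples. When there are at least two, every classifier therefore has expected error at least $1/4$ on the block. Summing over the blocks, the expected error is at least
$$200\epsilon\cdot\frac1{11}\cdot\frac12\cdot\frac12\cdot\frac14>\epsilon .$$
This is an average over $x$, so the bound holds for some $x$. □
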